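\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pros}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lema}[theo]{Lemma}
\numberwithin{equation}{section}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\va{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}

\title{\bf Kendall's Theorem with a Universal Constant, and the Exact Rate
of Slowly Converging Renewal Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\thefootnote}{}
\footnotetext{2020 \emph{Mathematics Subject Classification}: Primary 60K05;
Secondary 60J05.}
\footnotetext{\emph{Renewal Theory; Kendall's Theorem; Geometric Ergodicity}}
\renewcommand{\thefootnote}{\arabic{footnote}}

\begin{abstract}
Let $(u_n)$ be the renewal sequence of an aperiodic law with an exponential
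moment, generating function $b$, mean $\mu$ and variance $\sigma^2$. Let $r_*$
be the radius of convergence of $\sum(u_n-1/\mu)z^n$. We extend Bednorz's
quantitative form of Kendall's theorem to laws that need not charge the point
$1$, with a radius and a bound that are never worse than his. We then prove
that $|u_n-1/\mu|\ls 80\min\{r_*,R^{1/4}\}^{-n}$ for every $R>1$ with
$9\sigma^2(b(R)^2-1)\ls\mu^2$. When the convergence is slow compared with the
decay of the tail, the estimates are asymptotically exact for each law:
$\log r_*\sim\mu^{-1}\log(1/p)$, where $p$ is the largest value in $(0,1)$ of
the characteristic function, and $|u_n-1/\mu|\ls(1+o(1))r_*^{-n}$, with the
constant $1$ optimal. The bounds are applied to aperiodic Markov chains under
drift and minorization conditions.
\end{abstract}

\section{Introduction}\label{s1}

Let $P$ be the kernel of a Markov chain $(X_n)_{n\gs0}$ on a measurable space
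$(\mathcal S,\mathcal B)$, with an invariant probability $\Pi$. For measurable
functions $1\ls W\ls V$ and $r>1$, write $M_W(r)$ for the least constant in
\[
|P^ng(x)-\Pi g|\ls M_W(r)V(x)r^{-n},\qquad |g|\ls W,\ x\in\mathcal S,\ n\gs0.
\]
The convergence rate of the chain is $\rho_V=\inf\{1/r:M_V(r)<\infty\}$. To
guarantee the accuracy of a simulation one needs bounds on both the rate and
the constant. We work under the following assumptions.
\begin{enumerate}
\item \textit{Minorization.} $P(x,\cdot)\gs\bar b\,\nu(\cdot)$ for $x\in C$,
where $C\in\mathcal B$, $\bar b>0$ and $\nu$ is a probability measure.
\item \textit{Drift.} $PV\ls\lambda V$ off $C$ and $PV\ls K$ on $C$, where
$V:\mathcal S\to[1,\infty)$, $0<\lambda<1$ and $K<\infty$.
\item \textit{Aperiodicity.} With $\psi=\bar b1_C$, $Q=P-\psi\otimes\nu$ and
$b_n=\nu Q^{n-1}\psi$, the set $\{n:b_n>0\}$ has greatest common divisor $1$.
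\end{enumerate}
The sequence $(b_n)_{n\gs1}$ is the law of the time between two regenerations.
The problem therefore reduces to Kendall's theorem \cite{Ken} on the geometric
convergence of the associated renewal sequence $(u_n)$.

The general explicit forms of that theorem \cite{MT,Bax,Bed} replace
condition 3 by strong aperiodicity, $b_1\gs\beta>0$. Their rates must allow for
the worst law compatible with a few parameters. They also bound $u_n-u_\infty$
through the supremum of its generating function, which gives a large constant
when the convergence is slow.

We prove three results about an arbitrary aperiodic law with an exponential
moment. Theorem~\ref{A} contains the main theorem of \cite{Bed} for all values
of the parameters, and removes a factor of order at least $\mu^2$ from the
resulting bound on $|u_n-u_\infty|$, where $\mu$ is the mean. Theorem~\ref{B}
gives a universal constant at the exact rate, unless that rate is faster than
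an explicit threshold set by the tail, in which case the threshold is used. It
also bounds the rate so obtained from both sides. Theorem~\ref{C} shows that
the estimates are asymptotically exact for every law whose rate is much slower
than the threshold.

Section~\ref{s2} treats chains with an atom and states the main results.
Section~\ref{s3} covers general small sets. The renewal theorems are proved in
Section~\ref{s4} and compared with earlier work in Section~\ref{s5}.
Section~\ref{s6} proves the statements about chains, and the Appendix gives
two examples on sharpness.

\section{The atomic case}\label{s2}

Suppose first that $\bar b=1$. Then $C$ is an atom and $(b_n)$ is the law of
the return time $\tau$ to $C$. Put $\mu=\E\tau$,
$\sigma^2=\operatorname{Var}\tau$, $\ell=\E\tau^2/\mu$, and
\[
u_0=1,\qquad u_n=\sum_{k=1}^nb_ku_{n-k},\qquad u_\infty=1/\mu,
\]
\[
b(z)=\E z^\tau,\qquad c(z)=\frac{b(z)-1}{z-1}=\sum_{n\gs0}\P(\tau>n)z^n .
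\]
Note that $0\ls u_n\ls1$, $c(1)=\mu$ and $\ell\gs\mu\gs1$. We call a pair
$(r,A)$ with $r>1$, $A\gs1$ \emph{admissible} if
$|u_n-u_\infty|\ls Ar^{-n}$ for all $n\gs0$.

\begin{theo}\label{atom}
Assume conditions 1--3 with $\bar b=1$. If $(r,A)$ is admissible and
$r<1/\lambda$, then
\[
M_1(r)\ls1+Arc(r),\qquad M_V(r)\ls1+\frac{ArK}{1-\lambda r}.
\]
\end{theo}

Finding admissible pairs is a question about the law $(b_n)$ alone. For
$|z|<1$ the renewal equation gives
\begin{equation}\label{F}
F(z):=\sum_{n\gs0}(u_n-u_\infty)z^n=\frac1{1-b(z)}-\frac1{\mu(1-z)}
=\frac{c(z)-c(1)}{z-1}\cdot\frac1{\mu c(z)} .
\end{equation}
Let $r_*$ be the radius of convergence of this series, so that $1/r_*$ is the
exact rate, and let $\|F\|_r=\sup_{|z|=r}|F(z)|$. Inside the disc of
convergence of $b$, the poles of $F$ are exactly the solutions $z\ne1$ of
$b(z)=1$. For an aperiodic law there are none in $|z|\ls1$.

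Kendall \cite{Ken} proved that $r_*>1$ if the law is aperiodic and
$b(R)<\infty$ for some $R>1$. Explicit bounds under strong aperiodicity were
found by Meyn and Tweedie \cite{MT} and improved by Baxendale
\cite[Theorem 3.2]{Bax}. More is known under conditions on the hazard rate
\cite{BL}, for reversible chains \cite{Bax,Jer}, and for pinning models
\cite{Gia}. The sharpest published general estimate known to us is the
following.

\begin{theo}[Bednorz {\cite[Theorem 2.8 and its proof]{Bed}}]\label{bed}
Let $b_1\gs\beta\in(0,1)$, $r>1$ and $b(r)<\infty$. Put
\[
\alpha=\frac{\mu-1}{1-\beta},\qquad
d=\frac{|1-\beta e^{i\pi/(1+\alpha)}|-(1-\beta)}{|1-e^{i\pi/(1+\alpha)}|},
\qquad \kappa_0=\frac{c(r)-c(1)}d .
\]
Then $|c|\gs d$ on the unit circle. If $\kappa_0<1$, then
$\|F\|_r\ls\kappa_0/((1-\kappa_0)\mu(r-1))$.
\end{theo}

Our first result replaces $\kappa_0$ by
\begin{equation}\label{kappa}
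\kappa(r)=\sup_{|\zeta|=1}\min\Big\{\frac{c(r)-c(1)}{|c(\zeta)|},\
\frac{b(r)-1}{|1-b(\zeta)|}+\frac{r-1}{|1-\zeta|}\Big\},
\end{equation}
where the second entry is $+\infty$ at $\zeta=1$. Whenever Theorem~\ref{bed}
applies, $\kappa(r)\ls\kappa_0$.

\begin{theo}\label{A}
Let $(b_n)$ be aperiodic, $r>1$, $b(r)<\infty$ and $\kappa(r)\ls\kappa<1$.
Then $r_*\gs r$,
\[
\|F\|_r\ls\frac{\kappa}{(1-\kappa)\mu(r-1)},\qquad\text{and}\qquad
|u_n-u_\infty|\ls\frac{16}{1-\kappa}\,r^{-n}\quad(n\gs0).
\]
\end{theo}

The second result removes the factor $1/(1-\kappa)$. It uses the points at
which the characteristic function is real and positive:
\[
\Gamma=\{\zeta:|\zeta|=1,\ b(\zeta)\in(0,1)\},\qquad
p=\max_{\zeta\in\Gamma}b(\zeta),\qquad\gamma=\frac1\mu\log\frac1p .
\]
If $\Gamma$ is empty, we set $p=0$ and $\gamma=\infty$. Under an exponential
moment $\Gamma$ is finite, because $\im b(e^{i\theta})$ is real analytic and
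not identically zero.

\begin{theo}\label{B}
Let $(b_n)$ be aperiodic, and let $R>1$ satisfy $b(R)<\infty$ and
\[
\eta:=\frac\sigma\mu\sqrt{b(R)^2-1}<1 .
\]
Put $q=(1+\eta)/(1-\eta)$ and $r_1=\min\{r_*,R^{1/4}\}$. Then for all $n\gs0$
\begin{equation}\label{B1}
|u_n-u_\infty|\ls20q^2r_1^{-n},
\end{equation}
and
\begin{equation}\label{B2}
\min\Big\{\frac\gamma{1+\eta},\frac{\log R}4\Big\}\ls\log r_1
\ls\frac\gamma{1-\eta}.
\end{equation}
Moreover,
\begin{equation}\label{B3}
|u_n-u_\infty|\ls\frac1{(1-\eta)\mu}\sum_{\zeta\in\Gamma}
b(\zeta)^{n/((1+\eta)\mu)}+20q^2R^{-n/4}.
\end{equation}
\end{theo}

Every law with an exponential moment has such an $R$. If $b(R_0)\ls L$, take
$R=R_0^a$ with $0<a\ls1$ and $9\sigma^2(L^{2a}-1)\ls\mu^2$. Jensen's inequality
gives $\eta\ls1/3$, and hence $20q^2\ls80$. The Appendix shows that some
threshold such as $R^{1/4}$ is necessary.

\begin{theo}\label{C}
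Consider any sequence of aperiodic laws, each with a number $R>1$, such that
\begin{equation}\label{slow}
b(R)^2\ls1+\frac{\mu^2}{\E\tau^2}\qquad\text{and}\qquad
\va:=\frac\gamma{\log R}\to0 .
\end{equation}
Then, uniformly in $n\gs0$ and $1<r<r_*$:
\begin{enumerate}
\item $\log r_*=(1+o(1))\,\mu^{-1}\log(1/p)$;
\item $|u_n-u_\infty|\ls(1+o(1))\,r_*^{-n}$;
\item $\|F\|_r=(1+o(1))/(\mu\log(r_*/r))$;
\item $\kappa(r)\ls(1+o(1))\log r/\log r_*$.
\end{enumerate}
The constant $1$ in assertion 2 cannot be lowered.
\end{theo}

By assertions 3 and 4, for each fixed $a\in(0,1)$ Theorem~\ref{A} eventually
applies at $r=r_*^a$, and its bound on $\|F\|_r$ with $\kappa=\kappa(r)$ is
exact up to a factor $1+o(1)$.

Condition \eqref{slow} holds, for instance, if $p\to1$ and
$\E e^{a_0\tau/\mu}\ls L$ with $a_0>0$ and $L$ fixed. Indeed
$\E\tau^2\ls2L\mu^2/a_0^2$, so one can take $R=e^{a_1/\mu}$ with $a_1>0$
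depending only on $a_0$ and $L$.

Only an upper bound on $p$ is needed to use Theorem~\ref{B}, and several kinds
of aperiodicity provide one.

\begin{coro}\label{explicit}
In the setting of Theorem~\ref{B},
\[
|u_n-u_\infty|\ls20q^2\exp\Big(-n\min\Big\{\frac\delta{(1+\eta)\mu},
\frac{\log R}4\Big\}\Big),
\]
where one may take
\begin{enumerate}
\item $\delta=2\beta/\ell^2$ if $b_1\gs\beta$;
\item $\delta=\beta/\ell^2$ if $\sum_n\min\{b_n,b_{n+1}\}\gs\beta$;
\item $\delta=2\beta\min\{1/k,k/\ell\}^2$ if $b_j,b_k\gs\beta$ for some
coprime $j<k$.
\end{enumerate}
\end{coro}

Baxendale \cite[Section 1]{Bax} showed that
$1/r_*\ls\rho_V\ls\max\{\lambda,1/r_*\}$ in the atomic case. For slow chains
we can now locate $\rho_V$ and bound the constant at $\rho_V$ itself.

\begin{coro}\label{exact}
Assume conditions 1--3 with $\bar b=1$. Let $1<R\ls1/\lambda$, $\eta<1$ and
$4\gamma<(1-\eta)\log R$. Then
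\[
p^{1/((1-\eta)\mu)}\ls\rho_V\ls p^{1/((1+\eta)\mu)},
\]
and the bounds of Theorem~\ref{atom} hold with $r=1/\rho_V$ and $A=20q^2$.
\end{coro}

\section{Non atomic case}\label{s3}

For $\bar b\ls1$ the law $(b_n)$ of condition 3 is the return time law of the
atom in Nummelin's split chain \cite{Num}. We keep the notation of
Section~\ref{s2} for this law. Theorems~\ref{A}--\ref{C} apply to it without
change, so only the passage to the chain has to be adapted. Put
$\bar\lambda=1-\bar b(1-\lambda)/K$.

\begin{theo}\label{split}
Assume conditions 1--3. If $(r,A)$ is admissible and $r<1/\bar\lambda$, then
\[
M_1(r)\ls1+\frac{Ar(1-\bar\lambda)c(r)}{1-\bar\lambda r},\qquad
M_V(r)\ls\frac K{\bar b}
\Big(1+\frac{2Ar(1-\bar\lambda)}{(1-\bar\lambda r)^2}\Big).
\]
Suppose that $R\ls1/\bar\lambda$ is as in Theorem~\ref{B} and
$4\gamma<(1-\eta)\log R$. Then $\rho_V$ satisfies the inequalities of
Corollary~\ref{exact}, and one may take $r=1/\rho_V$ and $A=20q^2$.
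\end{theo}

The case $\nu(C)=0$ is allowed. We chose $\bar\lambda$ for simplicity; finer
estimates of the regeneration time are given in \cite{Bax,Bed,Jer}.

\section{Proof of main results}\label{s4}

\subsection{Proof of Theorem \ref{A}}

The radial comparison of $c$ with its values on the unit circle comes from
\cite{Bax,Bed}. We add a second form of it, which is better away from $1$, and
a comparison with the reflected point inside the disc.

Let $|\zeta|=1$ and $z=t\zeta$ with $1\ls t\ls r$. The coefficients of $b$ and
$c$ are nonnegative, so $|c(z)-c(\zeta)|\ls c(r)-c(1)$ and
$|b(z)-b(\zeta)|\ls b(r)-1$. We also have $|1-z|\gs|1-\zeta|$ and
\begin{equation}\label{id}
(z-1)(c(z)-c(\zeta))=b(z)-b(\zeta)-(z-\zeta)c(\zeta).
\end{equation}
Hence $|c(z)-c(\zeta)|/|c(\zeta)|$ is at most each of the two entries in
\eqref{kappa}, and
\begin{equation}\label{cmp}
|c(z)-c(\zeta)|\ls\kappa|c(\zeta)| .
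\end{equation}
Thus $c$ has no zero in $|z|\ls r$. By \eqref{F} and Wiener's lemma, the
series $F$ converges absolutely there.

Now let $z=r\zeta$. The series of $(c(z)-c(1))/(z-1)$ has nonnegative
coefficients. If the first entry in \eqref{kappa} is at most $\kappa$, the last
form of \eqref{F} gives
\[
\mu(r-1)|F(z)|\ls\frac{c(r)-c(1)}{(1-\kappa)|c(\zeta)|}\ls\frac\kappa{1-\kappa}.
\]
Otherwise the second entry is at most $\kappa$. We have
$|1-b(z)|\gs(1-\kappa)|1-b(\zeta)|$ by \eqref{cmp}, and $\mu(r-1)\ls b(r)-1$.
So the middle form of \eqref{F} gives
\[
\mu(r-1)|F(z)|\ls\frac{b(r)-1}{(1-\kappa)|1-b(\zeta)|}+\frac{r-1}{|1-\zeta|}
\ls\frac\kappa{1-\kappa}.
\]
This proves the bound on $\|F\|_r$.

Put $z'=\zeta/r$, so that $|1-z'|=|1-z|/r$. Inequality \eqref{cmp} also holds
for $z'$. For the first entry this follows from $1-r^{-n}\ls r^n-1$. For the
second, use \eqref{id} at $z'$ together with $|z'-\zeta|=(r-1)/r$ and
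\[
|b(z')-b(\zeta)|\ls1-b(1/r)=(1-1/r)c(1/r)\ls(b(r)-1)/r .
\]
Writing $u=1/(1-b)$, we conclude that
\[
|u(z)|\ls\frac{1+\kappa}{r(1-\kappa)}|u(z')| .
\]
Let $\zeta=e^{i\theta}$. For $n\gs0$ the $n$-th Fourier coefficient of $u(z)$
is $r^n(u_n-u_\infty)$, because $1/(1-z)$ has only negative powers on $|z|=r$.
That of $u(z')$ is $r^{-n}u_n\ls1$. Moreover
$u(z)-u(z')=(b(z)-b(z'))u(z)u(z')$, and by Parseval's identity
\[
\frac1{2\pi}\int_{-\pi}^\pi|u(z')|^2d\theta=\sum_nu_n^2r^{-2n}
\ls\frac1{1-b(r^{-2})} .
\]
Since $|b(z)-b(z')|\ls b(r)-b(1/r)\ls(r-1/r)c(r)$, we obtain
\[
r^n|u_n-u_\infty|\ls1+\frac{1+\kappa}{1-\kappa}\cdot
\frac{(r-1/r)c(r)}{r(1-b(r^{-2}))}
=1+\frac{1+\kappa}{1-\kappa}\cdot\frac{c(r)}{c(r^{-2})}.
\]
H\"older's inequality gives $\mu^3\ls c(r)^2c(r^{-2})$, and \eqref{kappa} at
$\zeta=1$ gives $c(r)\ls(1+\kappa)\mu$. The right-hand side is therefore at
most $1+(1+\kappa)^4/(1-\kappa)\ls16/(1-\kappa)$. \qed

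\subsection{The roots of $b(z)=1$}

In this subsection and the next we assume the hypotheses of Theorem~\ref{B},
and put
\[
T=\tfrac12\log R,\qquad B=b(e^T),\qquad\Lambda=\log B,\qquad
h(z)=\frac{zb'(z)}{b(z)} .
\]
The basic observation is that $b$ behaves locally like a multiple of $z^\mu$
wherever $|b|$ is not small.

\begin{lema}\label{L1}
If $|z|\ls e^T$ and $|b(z)|\gs1/B$, then $|h(z)-\mu|\ls\eta\mu$, and so
\begin{equation}\label{inv}
\frac1{(1+\eta)\mu}\ls\re\frac1{h(z)}\ls\frac1{|h(z)|}\ls\frac1{(1-\eta)\mu}.
\end{equation}
Moreover $\mu T\ls\Lambda\ls(1+\eta)\mu T$.
\end{lema}

\begin{proof}
We have $zb'(z)-\mu b(z)=\E[(\tau-\mu)(z^\tau-b(z))]$ and
$\E|z^\tau-b(z)|^2=b(|z|^2)-|b(z)|^2$. By the Cauchy--Schwarz inequality and
$B^2\ls b(R)$,
\[
|h(z)-\mu|\ls\sigma\sqrt{b(R)B^2-1}\ls\eta\mu .
\]
Inversion maps the disc $|h-\mu|\ls\eta\mu$ onto the disc with diameter
$[\frac1{(1+\eta)\mu},\frac1{(1-\eta)\mu}]$, which gives \eqref{inv}. Finally,
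$\Lambda=\int_0^Th(e^t)\,dt\ls(1+\eta)\mu T$, and $\Lambda\gs\mu T$ by Jensen's
inequality.
\end{proof}

We can therefore invert $\log b(e^w)$ along segments, as in the continuous
Newton method.

\begin{lema}\label{L2}
Let $b(e^{w_0})=e^{\xi_0}$ and $\re\xi_0,\re\xi_1\gs-\Lambda$. Assume that
either
\begin{enumerate}
\item[(a)] $\re w_0+|\xi_1-\xi_0|/((1-\eta)\mu)<T$, or
\item[(b)] $\re w_0<T$, and $\xi_1-\xi_0$ is real and negative.
\end{enumerate}
Then the equation $\dot w=(\xi_1-\xi_0)/h(e^w)$, $w(0)=w_0$, has a solution on
$[0,1]$. Along it $\re w<T$, the bounds \eqref{inv} hold at $z=e^w$, and
$b(e^{w(t)})=e^{\xi_0+t(\xi_1-\xi_0)}$.
\end{lema}

\begin{proof}
The vector field is holomorphic on the open set $\Omega$ where $\re w<T$ and
$b(e^w)b'(e^w)\ne0$. By Lemma~\ref{L1}, $w_0\in\Omega$. Along a solution,
$\frac d{dt}b(e^w)=(\xi_1-\xi_0)b(e^w)$, which gives the formula for $b$. Thus
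$|b(e^w)|\gs1/B$ for $t\ls1$, and Lemma~\ref{L1} applies. Hence
$|\dot w|\ls|\xi_1-\xi_0|/((1-\eta)\mu)$, and in case (b) also $\re\dot w<0$.
In both cases the solution stays in a compact subset of $\Omega$, so it
extends to $[0,1]$.
\end{proof}

Let $z_0=1,z_1,\dots,z_N$ be the roots of $b(z)=1$ in $|z|<e^T$, and put
$s_k=\log|z_k|$. They are simple by Lemma~\ref{L1}. For $k\gs1$ we have
$|z_k|\gs r_*>1$.

Expansions of renewal sequences over such roots are well known, with
remainders that depend on the law; see \cite[Section 4]{Gia} and \cite{DR}.
The point of the next result is that the remainder is uniform. The proof
borrows two tools from the theory of composition operators
\cite[Chapter 10]{Sha}. One is the change of variables formula for
non-injective holomorphic maps. The other is Littlewood's inequality: if $\phi$
is a holomorphic self-map of the unit disc, $\phi(0)=0$ and $0<|a|<1$, then
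$\sum_{\phi(z)=a}\log(1/|z|)\ls\log(1/|a|)$. For $\phi(z)=b(e^Tz)/B$ and
$\re\xi<\Lambda$ it reads
\begin{equation}\label{Lit}
\sum_{|z|<e^T,\ b(z)=e^\xi}(T-\log|z|)\ls\Lambda-\re\xi .
\end{equation}
In particular,
\begin{equation}\label{count}
\sum_{k=0}^N(T-s_k)\ls(1+\eta)\mu T .
\end{equation}

\begin{pros}\label{expansion}
Let $\omega_k=\min\{1,4(1-s_k/T)^2\}$. Then
$\sum_k\omega_k/|h(z_k)|\ls2q$, and for all $n\gs0$
\[
\Big|u_n-\sum_{k=0}^N\omega_k\frac{z_k^{-n}}{h(z_k)}\Big|\ls18q^2e^{-nT/2}.
\]
\end{pros}

\begin{proof}
Since $\omega_k\ls2(1-s_k/T)$, the first assertion follows from \eqref{count}
and \eqref{inv}.

Let $v(z)=1/(1-b(z)/B)=\sum v_nz^n$, which is holomorphic in $|z|<e^T$. The
numbers $v_ne^{nT}$ form the renewal sequence of the law $(b_ne^{nT}/B)$, so
$0\ls v_n\ls e^{-nT}$. Put
\[
f=\frac1{1-b}-v=\frac{b\,(1-1/B)}{(1-b)(1-b/B)},\qquad
I(t)=\frac1{2\pi}\int_{-\pi}^\pi|f(e^{t+i\theta})|\,d\theta .
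\]
For $T/2\ls t<T$ different from all $s_k$, the residue theorem gives
\[
\Big|u_n-v_n-\sum_{s_k<t}\frac{z_k^{-n}}{h(z_k)}\Big|\ls I(t)e^{-nT/2}.
\]
We average over $t\in[T/2,T]$ with the probability density $8(T-t)/T^2$. The
event $t>s_k$ has probability $\omega_k$. It therefore suffices to show that
the average of $I$ is at most $1+16q^2$. Write $I=I_1+I_2$, where $I_1$ comes
from the points with $|b|<1/B$ and $I_2$ from the rest.

If $|b|<1/B$, then $|1-b|\gs1-1/B$, and so
\[
|1-b/B|\ls|1-b|+|b|(1-1/B)\ls(1+1/B)|1-b| .
\]
Consequently
\[
|f|\ls\frac{1-B^{-2}}{|1-b/B|^2}\ls\frac{1-|b/B|^2}{|1-b/B|^2}
=\re\frac{1+b/B}{1-b/B}.
\]
The last function is positive and harmonic in $|z|<e^T$, and equals $1$ at the
origin. Hence $I_1(t)\ls1$.

On the remaining set we pass from $w=t+i\theta$ to $x+iy=\log b(e^w)$, where
$-\Lambda\ls x<\Lambda$ and $y$ is taken modulo $2\pi$. The Jacobian is
$|h(e^w)|^2\gs(1-\eta)^2\mu^2$. By \eqref{Lit}, the weights $T-t$ of all the
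preimages of $x+iy$ add up to at most $\Lambda-x$. Therefore
\[
\int_{T/2}^T(T-t)I_2(t)\,dt\ls\frac1{(1-\eta)^2\mu^2}
\int_{-\Lambda}^\Lambda(\Lambda-x)J(x)\,dx,
\]
where
\[
J(x)=\frac1{2\pi}\int_{-\pi}^\pi
\frac{e^x(1-e^{-\Lambda})}{|1-e^{x+iy}|\,|1-e^{x-\Lambda+iy}|}\,dy .
\]
For $x\ne0$ the mean over $y$ of $|1-e^{x+iy}|^{-2}$ is $|1-e^{2x}|^{-1}$. The
Cauchy--Schwarz inequality then gives
\[
J(x)\ls\frac{\sinh(\Lambda/2)}{\sqrt{\sinh|x|\,\sinh(\Lambda-x)}}
\ls\frac\Lambda{2\sqrt{|x|(\Lambda-x)}} .
\]
The second step uses $S(x)S(\Lambda-x)\gs S(\Lambda/2)^2$ for the even
log-convex function $S(x)=\sinh x/x=\frac12\int_{-1}^1e^{xt}dt$. Thus
\[
\int_{-\Lambda}^\Lambda(\Lambda-x)J(x)\,dx\ls\frac{\Lambda^2}2
\int_0^1\frac{\sqrt{1-x}+\sqrt{1+x}}{\sqrt x}\,dx\ls2\Lambda^2 .
\]
As $\Lambda\ls(1+\eta)\mu T$, the average of $I_2$ is at most
$8T^{-2}\cdot2q^2T^2=16q^2$.
\end{proof}

\subsection{Proof of Theorem \ref{B} and Corollary \ref{explicit}}

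\begin{proof}[Proof of Theorem \ref{B}]
The term $k=0$ in Proposition~\ref{expansion} equals $u_\infty$. All other
roots have $|z_k|\gs r_1$, and $e^{T/2}=R^{1/4}\gs r_1$. Since
$2q+18q^2\ls20q^2$, we get \eqref{B1}. Moving only the roots with $s_k>T/2$
into the remainder, we also get
\begin{equation}\label{roots}
|u_n-u_\infty|\ls\frac1{(1-\eta)\mu}\sum_{0<s_k\ls T/2}e^{-ns_k}
+20q^2e^{-nT/2}.
\end{equation}

Let $0<s_k\ls T/2$. Apply Lemma~\ref{L2}(b) with $e^{w_0}=z_k$, $\xi_0=0$ and
$\xi_1=-(1+\eta)\mu s_k$; note that $\xi_1\gs-\mu T\gs-\Lambda$. By
\eqref{inv}, $\re\dot w\ls-s_k$. So $e^w$ reaches the unit circle at some time
in $(0,1]$, at a point $\zeta_k$ with
\[
e^{-(1+\eta)\mu s_k}\ls b(\zeta_k)<1 .
\]
Thus $\zeta_k\in\Gamma$ and
$e^{-s_k}\ls b(\zeta_k)^{1/((1+\eta)\mu)}\ls e^{-\gamma/(1+\eta)}$. This proves
the lower bound in \eqref{B2}. The map $k\mapsto\zeta_k$ is injective, because
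$z_k$ is recovered from $\zeta_k$ by following $\dot z=b(z)/b'(z)$ for time
$-\log b(\zeta_k)$. Hence \eqref{roots} implies \eqref{B3}.

The upper bound in \eqref{B2} is trivial if $\gamma\gs(1-\eta)T$. Otherwise
choose $\theta$ with $b(e^{i\theta})=p$. Apply Lemma~\ref{L2}(a) with
$w_0=i\theta$, $\xi_0=-\mu\gamma\gs-\Lambda$ and $\xi_1=0$. Then
$b(e^{w(1)})=1$, and $0<\re w(1)\ls\gamma/(1-\eta)$ by \eqref{inv}. So
$e^{w(1)}$ is a pole of $F$, and $\log r_*\ls\gamma/(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
Since $\gamma\gs(1-p)/\mu$, it suffices to show that
$1-b(e^{i\theta})\gs\delta$ when $e^{i\theta}\in\Gamma$ and $0<\theta\ls\pi$.
From $\sin x\gs x-x^2/\pi$, valid for $x\gs0$, we get
$0=\E\sin\theta\tau\gs\theta\mu(1-\theta\ell/\pi)$. Hence $\theta\gs\pi/\ell$.

In case 1, $1-b(e^{i\theta})\gs\beta(1-\cos\theta)\gs2\beta\theta^2/\pi^2$.

In case 2 the law dominates
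$\frac12\sum_n\min\{b_n,b_{n+1}\}(\delta_n+\delta_{n+1})$, where $\delta_n$ is
the unit mass at $n$. So
$1-|b(e^{i\theta})|\gs\beta(1-\cos(\theta/2))\gs\beta\theta^2/\pi^2$.

In case 3 put $x=\theta/(2\pi)$, and write $jx=a+e_1$, $kx=a'+e_2$, where
$a,a'$ are nearest integers. Then
$1-b(e^{i\theta})\gs8\beta\max\{e_1^2,e_2^2\}$. If
$\max\{|e_1|,|e_2|\}\gs1/(2k)$, we are done. Otherwise
$|ka-ja'|=|je_2-ke_1|<1$, so $ka=ja'$ and $k$ divides $a'$. Then $x-e_2/k$ is
an integer, and as $0<x\ls1/2$ we get $|e_2|\gs kx\gs k/(2\ell)$.
\end{proof}

\subsection{Proof of Theorem \ref{C}}

All estimates below hold for sufficiently late terms of the sequence, and all
error terms are uniform. By Jensen's inequality and \eqref{slow},
$2\mu\log R\ls\mu/\ell$. Put $R'=R^{\sqrt\va}$. Convexity of
$t\mapsto b(e^t)^2$ gives $b(R')^2-1\ls\sqrt\va\,\mu^2/\E\tau^2$. We use the
preceding results with $R'$ in place of $R$. Then
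\[
\eta\ls\va^{1/4},\qquad\gamma/T=2\sqrt\va,\qquad
\mu T\ls\ell T\ls\sqrt\va/4,\qquad B\to1 .
\]
By \eqref{B2}, $\log r_1<T/2$. So $r_1=r_*$, and
$s_*:=\log r_*=(1+o(1))\gamma=o(T)$. This is assertion 1.

For $n\ls(s_*T)^{-1/2}$ we have $r_*^n\ls e^{\sqrt{s_*/T}}\to1$, so assertion 2
follows from $|u_n-u_\infty|\ls1$. For larger $n$ we have
$nT\gs\sqrt{T/s_*}\to\infty$. Then $e^{-ns}/(T-s)$ decreases on $[0,T/2]$, and
\eqref{count} gives
\[
\sum_{0<s_k\ls T/2}e^{-ns_k}\ls\frac{(1+\eta)\mu T}{T-s_*}\,e^{-ns_*}.
\]
By \eqref{roots},
\[
r_*^n|u_n-u_\infty|\ls\frac q{1-s_*/T}+20q^2e^{-nT/4}=1+o(1).
\]
The optimality of the constant is shown in the Appendix.

We turn to assertions 3 and 4. The derivative of $b(e^s)$ is $h(e^s)b(e^s)$, so
\begin{equation}\label{lin}
b(e^{s'})-b(e^s)=(1+o(1))\mu(s'-s),\qquad0\ls s<s'\ls T .
\end{equation}
In particular $c(e^T)\ls2\mu$, and by convexity
\begin{equation}\label{cgrow}
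c(e^s)-\mu\ls\mu s/T,\qquad0\ls s\ls T .
\end{equation}
Let $r=e^s$ with $0<s<s_*$, and $\zeta=e^{i\theta}$ with $|\theta|\ls\pi$.

\emph{Case $|c(\zeta)|\gs\mu/2$.} By \eqref{cgrow}, the first entry in
\eqref{kappa} is at most $2s/T=o(s/s_*)$, and $|c(r\zeta)|\gs\mu/4$. The last
form of \eqref{F} gives $|F(r\zeta)|\ls4/(\mu T)=o(1/(\mu s_*))$.

\emph{Case $|c(\zeta)|<\mu/2$.} Here
$\mu/2<|c(\zeta)-c(1)|\ls|1-\zeta|c'(1)\ls|1-\zeta|\mu\ell/2$, so
$|\theta|\gs|1-\zeta|>1/\ell$. We claim that
\begin{equation}\label{claim}
|1-b(e^t\zeta)|\gs(1-o(1))\mu(s_*-t),\qquad0\ls t<s_* .
\end{equation}
We may assume that the left side is at most $\mu s_*$, which tends to $0$. Let
$\xi_0$ be the principal logarithm of $b(e^t\zeta)$, so that
$|\xi_0|=(1+o(1))|1-b(e^t\zeta)|$. As $s_*=o(T)$, Lemma~\ref{L2}(a) applies
with $w_0=t+i\theta$ and $\xi_1=0$. It gives $w_1$ with $b(e^{w_1})=1$,
$\re w_1<T$ and
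\[
|w_1-w_0|\ls(1+o(1))|1-b(e^t\zeta)|/\mu=o(1/\ell).
\]
Hence $e^{w_1}\ne1$. So $\re w_1\gs s_*$, and \eqref{claim} follows.

By \eqref{lin} and \eqref{claim} at $t=0$, the second entry in \eqref{kappa} is
at most $(1+o(1))s/s_*+2s\ell$. By \eqref{claim} at $t=s$,
\[
|F(r\zeta)|\ls\frac{1+o(1)}{\mu(s_*-s)}+\frac\ell\mu .
\]
Since $\ell s_*\to0$, the two cases together prove assertion 4 and the upper
bound in assertion 3.

For the lower bound, let $r_*\zeta$ be a zero of $c$ with $|\zeta|=1$. Then
$|c(\zeta)|\ls c(r_*)-\mu<\mu/2$, so $|1-\zeta|>1/\ell$. Also
$|1-b(r\zeta)|\ls b(r_*)-b(r)$. By \eqref{lin},
\[
|F(r\zeta)|\gs\frac1{b(r_*)-b(r)}-\frac\ell\mu=\frac{1-o(1)}{\mu(s_*-s)} .
\]
This completes the proof. \qed

\section{Comparing with the previous bounds}\label{s5}

Since $\kappa(r)\ls\kappa_0$, Theorem~\ref{A} with $\kappa=\kappa_0$ returns
the estimate of Theorem~\ref{bed}. To measure the gain, note that
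$|1-\beta e^{ix}|^2=(1-\beta)^2+\beta|1-e^{ix}|^2$ gives
$d\ls\pi\beta/(2(\mu-\beta))$, while
$c(r)-c(1)\gs(r-1)c'(1)\gs(r-1)\mu(\mu-1)/2$. Therefore
\[
\kappa_0\gs\frac{(r-1)\mu(\mu-1)^2}{\pi\beta}.
\]
So Theorem~\ref{bed} always requires $r-1<\pi\beta/(\mu(\mu-1)^2)$. Through
Cauchy's inequality it gives an admissible pair whose constant satisfies
\[
A\gs\frac{(\mu-1)^2}{\pi\beta(1-\kappa_0)} .
\]
Under the same hypotheses, Theorem~\ref{A} gives $A=16/(1-\kappa_0)$, which is
smaller as soon as $\mu\gs9$. No estimate of $\|F\|_r$ could yield a universal
constant through Cauchy's inequality, because $\|F\|_r\to\infty$ in the setting
of Theorem~\ref{C}.

Next consider $b(z)=\beta z+(1-\beta)z^m$, with $\beta\in(0,1)$ fixed and
$m\to\infty$. This is the test case of \cite[Section 3.1]{Bax} and \cite{Bed}.
Let $e^{i\theta}\in\Gamma$ with $0<\theta\ls\pi$, and write $m\theta=2\pi j+y$
with $|y|\ls\pi$. Then $\beta\sin\theta+(1-\beta)\sin y=0$ and
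\[
1-b(e^{i\theta})=\beta(1-\cos\theta)+(1-\beta)(1-\cos y).
\]
If this tends to $0$, then $\theta,y\to0$ and $y\sim-\beta\theta/(1-\beta)$.
Hence $j\gs1$ and $1-b(e^{i\theta})\sim\beta\theta^2/(2(1-\beta))$. Such a
point with $j=1$ exists by the intermediate value theorem. Thus
$1-p\sim2\pi^2\beta/((1-\beta)m^2)$. As $\tau/\mu$ is bounded, Theorem~\ref{C}
gives
\[
\log r_*\sim\frac{2\pi^2\beta}{(1-\beta)^2m^3},
\]
in agreement with the root computed in \cite{Bax}. Theorem~\ref{A} reaches this
value asymptotically. On the other hand, $d\sim\pi\beta/(2(1-\beta)m)$ and
$c'(1)\sim(1-\beta)m^2/2$, so Theorem~\ref{bed} stops at
$r-1\sim\pi\beta/((1-\beta)^2m^3)$. Even on this law the exponent improves by
the factor $2\pi$.

For other laws the gain is unbounded. Keep $b_1=\beta$ and spread the mass
$1-\beta$ uniformly over $\{2,\dots,2m-2\}$. The two-point law above has the
same $b_1$ and the same mean, and by Jensen's inequality its generating
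function is no larger on $[1,\infty)$. So any bound that uses only $b_1$, $\mu$
and upper bounds on $b(R)$, even the best possible one, gives an exponent
$O(m^{-3})$ for the new law. However, $\ell\ls2m$, so points of $\Gamma$ have
$|\theta|\gs\pi/(2m)$, and for large $m$
\[
p\ls\beta+\frac{1-\beta}{(2m-3)\sin(\pi/(4m))}\ls1-\frac{1-\beta}3 .
\]
Also $\mu\ls m$ and $\sigma^2/\mu^2\ls2/(1-\beta)$, so $\eta\ls1/3$ for
$R=e^{a/m}$ with a suitable $a=a(\beta)>0$. Theorem~\ref{B} now gives
$|u_n-u_\infty|\ls80e^{-a'n/m}$ with $a'=a'(\beta)>0$.

\section{Applications to the geometric ergodicity}\label{s6}

We use the first entrance last exit decomposition as in \cite{MT,Bax,Bed}, but
apply it to each coefficient, so that $\|F\|_r$ does not appear.

We begin with a drift inequality for $Q$. Adding a constant to $V$ for this
purpose is a standard device; cf.\ \cite{HM}. Put $a=K/\bar b-1\gs0$ and
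$U=V+a$, so that $\bar\lambda=(\lambda+a)/(1+a)$. Off $C$ we have
$QU\ls\lambda V+a\ls\bar\lambda U$, because $V\gs1$. On $C$ we have
$QU\ls K-\bar b+(1-\bar b)a=a\ls\bar\lambda U$. Moreover
$\max\{V,1+a\}\ls U\ls(1+a)V$ and $\nu V\ls K/\bar b$. Hence
\begin{equation}\label{Q}
Q^n1\ls\bar\lambda^nV,\qquad Q^nV\ls\frac K{\bar b}\bar\lambda^nV,\qquad
\nu Q^nV\ls\frac{2K}{\bar b}\bar\lambda^n .
\end{equation}
Since $\psi=1-Q1$, we get $\sum_{i\gs0}Q^i\psi=1$. So $(b_n)$ is a probability
law with $\P(\tau>n)=\nu Q^n1$, and it has an exponential moment. The
probability measure $\Pi=\mu^{-1}\sum_{j\gs0}\nu Q^j$ satisfies
$\Pi Q=\Pi-\nu/\mu$ and $\Pi\psi=1/\mu$, so it is invariant. Define
\[
G(r,x)=\sum_{i\gs0}r^{i+1}Q^i\psi(x),\qquad H_W(r)=\sum_{j\gs0}r^j\nu Q^jW,
\]
and note that $H_1(r)=c(r)$.

\begin{pros}\label{transfer}
Assume conditions 1--3. If $(r,A)$ is admissible and $|g|\ls W\ls V$, then
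\[
|P^ng(x)-\Pi g|\ls Q^nW(x)+Ar^{-n}G(r,x)H_W(r).
\]
\end{pros}

\begin{proof}
Set $u_k=0$ for $k<0$. Then $|u_k-u_\infty|\ls Ar^{-k}$ for all integers $k$.
Expand $(Q+\psi\otimes\nu)^n$ and group the terms by the positions of the first
and the last factor $\psi\otimes\nu$. This gives
\[
P^ng(x)-\Pi g=Q^ng(x)+\sum_{i,j\gs0}(u_{n-1-i-j}-u_\infty)\,
Q^i\psi(x)\,\nu Q^jg .
\]
The bound follows term by term.
\end{proof}

\begin{proof}[Proof of Theorems \ref{atom}, \ref{split} and
Corollary \ref{exact}]
If $\bar b=1$, then $QV\ls\lambda V$ and $\nu V\ls K$. For $r<1/\lambda$ this
gives $Q^nW\ls r^{-n}V$ and $H_V(r)\ls K/(1-\lambda r)$. Iterating
$\psi+rQV\ls V$ gives $G(r,x)\ls rV(x)$. Theorem~\ref{atom} now follows from
Proposition~\ref{transfer}.

In general, for $r<1/\bar\lambda$, summation by parts and \eqref{Q} give
\[
G(r,x)=1+(r-1)\sum_{i\gs0}r^iQ^i1(x)\ls\frac{r(1-\bar\lambda)}{1-\bar\lambda r}V(x),
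\qquad H_V(r)\ls\frac{2K}{\bar b(1-\bar\lambda r)} .
\]
With \eqref{Q} and Proposition~\ref{transfer}, these yield the two bounds of
Theorem~\ref{split}.

Finally, let $4\gamma<(1-\eta)\log R$. By Theorem~\ref{B}, $r_1=r_*<R$, the
pair $(r_*,20q^2)$ is admissible, and
$\gamma/(1+\eta)\ls\log r_*\ls\gamma/(1-\eta)$. The bounds just proved give
$\rho_V\ls1/r_*$. The reverse inequality holds because
$u_n-u_\infty=\nu(P^{n-1}\psi-\Pi\psi)$ for $n\gs1$, and $\nu V<\infty$.
\end{proof}

\section*{Appendix}

\subsection*{A.1\quad A cycle with random restarts}

Let $m\gs2$ and $1/2\ls a<1$. Consider the chain on $\mathbb Z/m\mathbb Z$ that
moves from $x$ to $x+1$ with probability $a$, and otherwise jumps to a uniform
point. The return time to $0$ is aperiodic with $\mu=m$, and
\[
u_n-u_\infty=a^n\big(1_{\{m\mid n\}}-1/m\big).
\]
So $r_*=1/a$, and $r_*^n|u_n-u_\infty|=1-1/m$ for every multiple $n$ of $m$.

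Since $\P(\tau>jm)\ls(1-2^{-m})^j$, the first condition in \eqref{slow} holds
with some $R>1$ that depends only on $m$. That condition implies $\eta<1$, so
\eqref{B2} shows that $\gamma\to0$ as $a\to1$. Now let $m\to\infty$, with
$a\to1$ fast enough for \eqref{slow} to hold. It follows that the constant $1$
in Theorem~\ref{C} cannot be lowered, even if only large $n$ are considered.

\subsection*{A.2\quad A double root}

For $b(z)=\frac34z^2+\frac14z^3$ we have $c(z)=(1+z/2)^2$. Then $F$ has a
double pole at $-2$, so $r_*=2$ and $r_*^n|u_n-u_\infty|\to\infty$. Thus
\eqref{B1} cannot hold for all laws with $r_*$ in place of $r_1$, whatever the
constant.

\begin{thebibliography}{99}

\bibitem{Bax} P. H. Baxendale, Renewal theory and computable convergence rates
for geometrically ergodic Markov chains, \emph{Ann. Appl. Probab.} 15 (2005),
700--738.

\bibitem{Bed} W. Bednorz, The Kendall's Theorem and its Application to the
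Geometric Ergodicity of Markov Chains, arXiv:1301.1481 (2013).

\bibitem{BL} K. S. Berenhaut and R. Lund, Geometric renewal convergence rates
from hazard rates, \emph{J. Appl. Probab.} 38 (2001), 180--194.

\bibitem{DR} C. Dombry and L. Rabehasaina, High order expansions for renewal
functions and applications to ruin theory, arXiv:1611.09197 (2016).

\bibitem{Gia} G. Giacomin, Renewal convergence rates and correlation decay for
homogeneous pinning models, \emph{Electron. J. Probab.} 13 (2008), 513--529.

\bibitem{HM} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic
theorem for Markov chains, \emph{Progr. Probab.} 63, Birkh\"auser, 2011,
109--117.

\bibitem{Jer} D. C. Jerison, Quantitative convergence rates for reversible
Markov chains via strong random times, arXiv:1908.06459 (2019).

\bibitem{Ken} D. G. Kendall, Unitary dilations of Markov transition operators,
and the corresponding integral representations for transition-probability
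matrices, in \emph{Probability and Statistics: The Harald Cram\'er Volume},
Almqvist and Wiksell, 1959, 139--161.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, Computable bounds for geometric
convergence rates of Markov chains, \emph{Ann. Appl. Probab.} 4 (1994),
981--1011.

\bibitem{Num} E. Nummelin, A splitting technique for Harris recurrent Markov
chains, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 309--318.

\bibitem{Sha} J. H. Shapiro, \emph{Composition Operators and Classical Function
Theory}, Springer, 1993.

\end{thebibliography}

\end{document}
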